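# On the Optimal Running Time for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse generalized eigenvalue problem (SGEP), a $p\times p$ matrix pair with an $s$-sparse leading eigenvector is observed up to a perturbation whose small principal submatrices have norm at most $\epsilon$. The optimal estimation error is of order $\epsilon$. We determine how much time it takes to reach this error. We give an algorithm that reaches it in time $p^{O(1+s\epsilon^2)}$ for any fixed number of leading eigenvectors, needs no initial guess, and recovers the support. We then show that the exponent is optimal up to a power $1-o(1)$: in time $p^{(s\epsilon^2)^{1-\delta}}$, one cannot even find a vector having correlation $\epsilon$ with the leading eigenvector. The lower bound covers every noise level $\epsilon=s^{-\omega}$ with $0<\omega<1/2$. It assumes only that 3-SAT needs time $2^{n^{1-o(1)}}$ in the worst case. Earlier evidence for this trade-off came from low-degree polynomials and average-case conjectures.

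## 1 Introduction

Given symmetric matrices $\widetilde A,\widetilde B\in\mathbb R^{p\times p}$ and an integer $s$, the sparse generalized eigenvalue problem is

$$\max_{\mathbf x}\ \frac{\mathbf x^{\mathrm T}\widetilde A\mathbf x}{\mathbf x^{\mathrm T}\widetilde B\mathbf x}\quad\text{subject to}\quad\|\mathbf x\|_0\le s. \tag{1}$$

The input is a perturbed version of an unknown pair,

$$\widetilde A=A+E,\qquad \widetilde B=B+F, \tag{2}$$

and the real target is the sparse leading eigenvector $\mathbf u_1$ of $(A,B)$. Cai, Fang and Li [5] make no distributional assumption on $E$ and $F$. They only bound the norms of their small principal submatrices by a number $\epsilon$. They obtain upper and lower error bounds of order $\epsilon$, up to a term for missed support.

These bounds say nothing about time. The estimators in [5] are global optimizers of non-convex problems, and the algorithm proposed there is analyzed only from a start that contains the true support. Global convergence and the case of several eigenvectors are left open. In the other direction, the NP-hardness of (1) does not show that $\mathbf u_1$ is hard to estimate, because (2) promises a unique, well separated solution.

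Most previous work concerns random noise. In [25, 11, 22, 12], convex relaxations succeed with about $s^2\log p$ samples, which corresponds to $\epsilon\approx s^{-1/2}$. In [17, 14], faster methods are given for $B=I$. In [4, 11], this sample size is shown to be nearly necessary for polynomial time under the planted clique conjecture. In [8], the spiked model is solved with fewer samples in time roughly $p^{s\epsilon^2}$, and low-degree polynomials are shown to do no better. In [10], algorithms of this kind are made robust to adversarial perturbations. The worst-case approximability of sparse PCA is studied in [7].

In this paper, we establish the trade-off between time and noise in the model (2). First, we attain error $O(\epsilon)$ in time $p^{O(1+s\epsilon^2)}$, for general $B$ and for several eigenvectors. Second, and mainly, we prove a matching lower bound along the whole curve from a worst-case hypothesis. Third, we prove the same trade-off for approximating the optimal value of (1), over a much wider range of $s$.

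Section 2 gives background. Section 3 states the results, Section 4 describes the algorithm and the hard instances, and Section 5 concludes. The proofs are in the supplementary material.

**Notations:** $Z_{\mathcal K}$ is the principal submatrix of $Z$ indexed by $\mathcal K$, and $Z[\mathcal K,:]$ consists of the rows in $\mathcal K$. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral (or Euclidean) and Frobenius norms. We write $\langle X,Z\rangle=\operatorname{tr}(X^{\mathrm T}Z)$ and $x_+=\max(x,0)$. The angle between two vectors is $\theta$, and $\Theta$ denotes the principal angles between two column spaces. The base of $\log$ is 2.

## 2 Preliminary

**Applications** Sparse principal component analysis, Fisher discriminant analysis and canonical correlation analysis (CCA) are instances of (1). With $n$ sub-Gaussian observations, (2) holds with $\epsilon\asymp\sqrt{s\log p/n}$ [22]. The exponent $s\epsilon^2$ is then of order $s^2\log p/n$.

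**Technical preparation** Perturbations are measured as in [5].

**Definition 1** *The restricted norm of a symmetric matrix $Z$ is $\|Z\|_{(l)}=\max_{|\mathcal K|\le l}\|Z_{\mathcal K}\|_2$.*

Our lower bounds rest on the following statement.

**Hypothesis H** *For every $\xi>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{n^{1-\xi}})$.*

This is the randomized form of the Almost-Exponential Time Hypothesis proposed in the 2026 revision of [18]. That revision reports that the stronger hypotheses ETH and Gap-ETH have been refuted. We use neither of them.

## 3 Understanding of Running Time

### 3.1 On the Estimation Problem

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $(A,B)$, with $B$-orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_p$. Fix $r\ge1$ and $\kappa\ge1$, and put $U=[\mathbf u_1,\dots,\mathbf u_r]$. We make three assumptions.

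**A1** $B\succ0$, the norms $\|A\|_2,\|B\|_2,\|B^{-1}\|_2$ are at most $\kappa$, and $\lambda_r-\lambda_{r+1}\ge1/\kappa$.

**A2** The set $\mathcal S$ of nonzero rows of $U$ has at most $s$ elements.

**A3** $\|E\|_{(2s)}\le\epsilon$ and $\|F\|_{(2s)}\le\epsilon$.

**Upper Bound of the Running Time**

**Theorem 1** *There are constants $c_0,C>0$, depending only on $\kappa$ and $r$, and a deterministic algorithm with the following property. Given $(\widetilde A,\widetilde B,s,\epsilon)$ satisfying **A1**–**A3** with $0<\epsilon\le c_0$, it returns $V\in\mathbb R^{p\times r}$ with at most $Cs$ nonzero rows such that*

$$\|\sin\Theta(V,U)\|_F\le C\epsilon.$$

*If every nonzero row of $U$ has norm at least $C\epsilon$, it also returns $\mathcal S$. Its running time is $p^{C(1+s\epsilon^2)}$ times a polynomial in the input length.*

**Remark**: Conditions B1–B3 of [5] imply $s\epsilon^2\ll1$ and $\min_{j\in\mathcal S}|\mathbf u_1[j]|\gg\sqrt s\,\epsilon$. Under those conditions and **A1**, Theorem 1 finds the support, and hence the oracle estimator, in polynomial time. Its signal condition is weaker by a factor $\sqrt s$.

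**Lower Bound of the Running Time**

**Theorem 2** *Assume **H**. Fix $c,\delta\in(0,1)$ and $\omega\in(0,1/2)$, and let*

$$s=2\lceil(\log p)^c\rceil,\qquad\epsilon=s^{-\omega}.$$

*No randomized algorithm with running time $p^{(s\epsilon^2)^{1-\delta}}$ can return, with probability at least $1/2$ on every input satisfying **A1**–**A3** with $r=1$ and $\kappa=2$, a vector $\hat{\mathbf x}$ such that $|\cos\theta(\hat{\mathbf x},\mathbf u_1)|\ge\epsilon$.*

*This remains true under the following additional promises.*

- *$\widetilde B=B=I$.*
- *$A=I+G_0/s$, where $G_0$ is the adjacency matrix of one complete bipartite graph $K_{s/2,s/2}$ and $p-s$ isolated vertices.*
- *$\|E_{\mathcal K}\|_F\le\frac\epsilon2\sqrt{|\mathcal K|/s}$ for all $|\mathcal K|\le s^2$.*

**Remark**: For these $s$ and $\epsilon=s^{-\omega}$, the optimal running time is therefore

$$p^{\,s^{1-2\omega+o(1)}}\quad(0<\omega<1/2),\qquad\qquad p^{O(1)}\quad(\omega\ge1/2).$$

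Above this budget, the sine of the angle to $\mathbf u_1$ can be made $O(\epsilon)$. Below it, the cosine cannot be guaranteed to reach $\epsilon$. The pair $(A-I,I)$ is that of sparse CCA with identity covariances and one canonical correlation equal to $1/2$.

### 3.2 On the Optimal Value

If only the value of (1) is wanted, $s$ can be much larger.

**Theorem 3** *Assume **H**. Fix $c,\delta>0$ with $c+\delta<1$, and let $\tau=\lceil(\log p)^c\rceil$. Let $s=s(p)$ be an even integer, computable in time $p^{O(1)}$, with $9\tau\le s\le\exp((\log p)^{1-c-\delta})$. Consider distinguishing two kinds of $p$-vertex graphs with adjacency matrix $G$.*

**Case (a)** *The graph contains $K_{s/2,s/2}$, so (1) has value at least $s/2$ for the pair $(G,I)$.*

**Case (b)** *Every set $\mathcal K$ of at most $2s$ vertices spans at most $\tau|\mathcal K|/8$ edges, so $\|G\|_{(2s)}\le\sqrt{\tau s}$.*

*This can be done in time $p^{O(\tau)}$. It cannot be done with bounded error in time $p^{\tau^{1-\delta}}$.*

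In this range, approximating (1) within a factor $g$ thus takes time $p^{(s/g^2)^{1-o(1)}}$. Approximating the densest $s$-vertex subgraph within a factor $g$ takes time at least $p^{(s/g)^{1-o(1)}}$.

**Connection to the literature** The curve $p^{s\epsilon^2}$ was found in [8] for the spiked model, where its optimality is supported by low-degree calculations. For densest subgraphs, tight bounds at both ends of the curve are proved in [19] from a strong form of the planted clique conjecture. The closest worst-case results are [18] and [6]. The reduction of [6], which starts from Gap-ETH, separates graphs with a large clique from graphs without $K_{\tau,\tau}$. It gives the time bound $p^{\Omega(\sqrt\tau)}$ and the approximation ratio $s^{o(1)}$. Theorem 3 gives the exponent $\tau^{1-o(1)}$ together with the optimal ratio. Theorem 2 also makes the solution unique and isolated, which is what estimation requires.

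## 4 Understanding of the Method

### 4.1 Computation

We first add $(\kappa^2+1)\widetilde B$ to $\widetilde A$. This preserves the eigenvectors and gaps, ensures $\lambda_p\ge1$, and changes the bounds on $A$ and $E$ by constant factors.

For an integer $1\le t\le s$, define a norm on symmetric matrices by

$$|Z|_t=\max\Big\{\frac{\mathbf y^{\mathrm T}Z\mathbf z}{\|\mathbf y\|_2\|\mathbf z\|_2}:\ 0<\|\mathbf y\|_0\le s,\ \ \mathbf z\in\mathbb Z^p,\ 0<\|\mathbf z\|_1\le t\Big\}.$$

Let $|\cdot|_t^*$ be its dual norm, and put $w=\sqrt{1+s/t}$.

**Proposition 1** *The norm $|Z|_t$ and a maximizing pair can be computed in time $p^{O(t)}$. Moreover, $|Z|_t\le\|Z\|_{(2s)}$, and $|\mathbf y^{\mathrm T}Z\mathbf x|\le w|Z|_t$ for all $s$-sparse unit vectors $\mathbf x,\mathbf y$.*

Let $\zeta$ and $\eta$ be small constants, let $k$ be a large constant multiple of $s$, and set $t=\lceil s\epsilon^2/\zeta^2\rceil$. Let $\mathrm{HT}_k$ keep the $k$ longest rows of a matrix and set the others to zero.

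i *Repair* $\widetilde B$: Let $\widehat B$ minimize $|\widehat B-\widetilde B|_t$ subject to $\kappa^{-1}I\preceq\widehat B\preceq\kappa I$.

ii *Relax*: Let $X$ maximize $\langle\widetilde A,X\rangle$ subject to $0\preceq X\preceq\widehat B^{-1}$, $\langle\widehat B,X\rangle\le r$ and $|X|_t^*\le r\kappa w$.

iii *Round*: Let $W_0W_0^{\mathrm T}$ be a best rank-$r$ approximation of $X$. Put $W=\mathrm{HT}_s(W_0)$ and $V=W(W^{\mathrm T}\widetilde AW)^{1/2}$.

iv *Refine*: Repeat the following update $O(\log(1/\epsilon))$ times:

$$V\leftarrow\mathrm{HT}_k\big(V+\eta(\widetilde AV-\widetilde BVV^{\mathrm T}\widetilde BV)\big).$$

By Proposition 1 and the ellipsoid method [13], both convex programs can be solved in time $p^{O(t)}$ times a polynomial in the input length and the number of digits required. We treat their solutions as exact.

Step ii combines the Fantope relaxation [25, 11, 12] with a limited exhaustive search in the spirit of [8, 10]. Step iv is a thresholded gradient method, as in [12].

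### 4.2 Hard Instances

As in [18, 6], a vertex of our graph carries a $\rho$-fraction of an encoded satisfying assignment. Thus $\log p\approx\rho n$, and **H** excludes time $p^{(1/\rho)^{1-\delta}}$. A tight result requires spurious subgraphs to have degree about $1/\rho$. The Boolean encodings in those papers only give about $1/\rho^2$. Larger alphabets fail in general [18], because a spurious subgraph can place many values on a few variables.

We remove this obstacle by encoding the assignment as polynomials together with their derivatives. By an argument of Kalev and Ta-Shma [15], different polynomials on a line then use almost disjoint sets of values, so concentrating values gains nothing. This yields a hypergraph in which the densest set of a prescribed size is the true assignment, in a robust sense (Proposition 2). It plays a role similar to Khot's quasi-random PCP [16], with a solution of almost linear size.

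Uniqueness needs a second idea. We sample vertices so sparsely that no near-solution survives. The true solution then survives only with tiny probability, but the inverse of that probability is within the time allowed by **H**.

### 4.3 Remarks

The lower bounds concern worst-case perturbations. In the hard instances, $\widetilde A$ is positive definite on all sets of size $2s$, as [5] requires, but it need not be a sample covariance matrix. Theorem 2 thus constrains every method whose guarantee uses only restricted norm bounds. It does not prove hardness for independent Gaussian samples. It is proved for $s$ below $\log p$, and neither lower bound reaches $s=p^{\Omega(1)}$. Finally, we obtain a global guarantee from a new algorithm, and make no claim about the ADMM iteration of [5].

## 5 Conclusion

The optimal perturbation bound for SGEP can be attained in time $p^{O(1+s\epsilon^2)}$. Under a worst-case hypothesis on 3-SAT, this exponent cannot be reduced by any fixed power, at any polynomial noise level between $s^{-1/2}$ and a constant. It remains open to prove the same lower bound for polynomially large $s$ and for sample covariance matrices.

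---

# Supplementary Material

**Outline.** Section 6 analyzes the algorithm. Section 7 turns a formula into a hypergraph, Section 8 turns the hypergraph into a random graph, and Section 9 proves Theorems 2 and 3. Sections 7–9 do not use the auxiliary symbols of Sections 4.1 and 6, and they take $n$ sufficiently large.

## 6 Proof of the Upper Bound

**Proof of Proposition 1** There are at most $(2p+1)^t$ vectors $\mathbf z$. For each of them, the best $\mathbf y$ keeps the $s$ largest entries of $Z\mathbf z$ in absolute value. The first inequality holds because $\mathbf y$ and $\mathbf z$ together use at most $2s$ coordinates.

For the second, let $\mathbf z$ be the sum of $t$ independent vectors, each equal to $\operatorname{sgn}(\mathbf x[j])\mathbf e_j$ with probability $|\mathbf x[j]|/\|\mathbf x\|_1$. Then $\mathbf z'=\|\mathbf x\|_1\mathbf z/t$ has mean $\mathbf x$, and $\mathbb E\|\mathbf z'\|_2^2\le1+\|\mathbf x\|_1^2/t\le w^2$. Hence $|\mathbf y^{\mathrm T}Z\mathbf x|\le|Z|_t\,\mathbb E\|\mathbf z'\|_2\le w|Z|_t$. ∎

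**Proof of Theorem 1** Constants depend only on $\kappa$ and $r$, and not on $\zeta$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Take $c_0=\zeta$, so that $t\le s$ and $\epsilon w\le2\zeta$.

**Steps i and ii.** Since $B$ is feasible in Step i, we have $|\widehat B-B|_t\le2\epsilon$. Therefore $U^{\mathrm T}\widehat BU=I+O(\zeta)$.

The matrix $X_0=U(U^{\mathrm T}\widehat BU)^{-1}U^{\mathrm T}$ is feasible in Step ii. Indeed, $\widehat B^{1/2}X_0\widehat B^{1/2}$ is a projection of rank $r$. Also, $X_0$ is supported on $\mathcal S\times\mathcal S$ and has trace at most $r\kappa$, so Proposition 1 gives $|X_0|_t^*\le r\kappa w$.

Replacing $\widetilde A$ by $A$, or $\widehat B$ by $B$, changes the inner product with any feasible matrix by $O(\zeta)$. Thus

$$\langle A,X\rangle\ge\operatorname{tr}\Lambda-C\zeta,\qquad\langle B,X\rangle\le r+C\zeta. \tag{3}$$

Write $X=\sum_{i,j}Y_{ij}\mathbf u_i\mathbf u_j^{\mathrm T}$, where $Y_{ij}=\mathbf u_i^{\mathrm T}BXB\mathbf u_j$. Let $Y^{(1)}$ be the leading $r\times r$ block of $Y$, and let $Y^{(2)}$ be the other diagonal block.

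Take $\mathbf u$ in the span of $U$ with $\mathbf u^{\mathrm T}B\mathbf u=1$, and put $\mathbf d=(\widehat B-B)\mathbf u$. The constraint $X\preceq\widehat B^{-1}$ gives $\|X^{1/2}\widehat B\mathbf u\|_2\le1+C\zeta$. Proposition 1 and the definition of the norm give $|\mathbf d\mathbf d^{\mathrm T}|_t\le C(\epsilon w)\epsilon$, so $\mathbf d^{\mathrm T}X\mathbf d\le C\zeta^2$. By the triangle inequality, $Y^{(1)}\preceq(1+C\zeta)I$. It follows that

$$\langle A,X\rangle=\lambda_r\operatorname{tr}Y+\sum_i(\lambda_i-\lambda_r)Y_{ii}\le\operatorname{tr}\Lambda+C\zeta-\lambda_r(r-\operatorname{tr}Y)-\kappa^{-1}\operatorname{tr}Y^{(2)}.$$

Since $\operatorname{tr}Y=\langle B,X\rangle$, (3) yields $\operatorname{tr}Y^{(2)}\le C\zeta$ and $\operatorname{tr}Y^{(1)}\ge r-C\zeta$. Hence $Y^{(1)}=I+O(\zeta)$. As $Y\succeq0$, its off-diagonal block has Frobenius norm $O(\sqrt\zeta)$. Therefore $\|X-UU^{\mathrm T}\|_F\le C\sqrt\zeta$.

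**Step iii.** By [23, Lemma 5.4], with the minimum taken over orthogonal matrices,

$$\min_Q\|W_0-UQ\|_F\le2\|W_0W_0^{\mathrm T}-UU^{\mathrm T}\|_F/\sigma_r(U).$$

The right side is $O(\sqrt\zeta)$, and applying $\mathrm{HT}_s$ at most doubles the error. Thus $W^{\mathrm T}\widetilde AW=Q^{\mathrm T}\Lambda Q+O(\sqrt\zeta)$. The initial $V$ therefore satisfies

$$\operatorname{dist}(V):=\min_Q\|V-U\Lambda^{1/2}Q\|_F\le C\sqrt\zeta.$$

**Step iv.** The update commutes with right multiplication by orthogonal matrices, so assume that the minimizing $Q$ is $I$. Put $V_*=U\Lambda^{1/2}$ and $\Delta=V-V_*$. Minimality gives $\langle\Delta,V_*\Omega\rangle=0$ for every skew-symmetric $\Omega$.

Without noise or truncation, the update maps $V$ to $V_*+\Delta-\eta\mathcal T\Delta+O(\|\Delta\|_F^2)$, where

$$\mathcal T\Delta=-A\Delta+B\Delta\Lambda+BV_*(\Delta^{\mathrm T}BV_*+V_*^{\mathrm T}B\Delta).$$

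Write $\Delta=[\mathbf u_1,\dots,\mathbf u_p]Z$. Write the top block of $Z$ as $\Lambda^{1/2}(\Sigma+\Omega)$, with $\Sigma$ symmetric and $\Omega$ skew-symmetric. Expanding gives

$$\langle\Delta,\mathcal T\Delta\rangle=2\sum_{i,j\le r}\lambda_i\lambda_j\Sigma_{ij}^2+\sum_{j\le r<i}(\lambda_j-\lambda_i)Z_{ij}^2\ \ge\ \frac{\|\Delta-V_*\Omega\|_F^2}{C}\ \ge\ \frac{\|\Delta\|_F^2}{C}.$$

Since $\mathcal T$ is bounded, a small constant $\eta$ gives $\|\Delta-\eta\mathcal T\Delta\|_F\le(1-c_1)\|\Delta\|_F$ with $c_1>0$.

We treat truncation as in [21]. Let $V'$ be the matrix before truncation, $\mathcal J$ the set of kept rows, and $\mathcal K=\mathcal J\cup\mathcal S$. Each row in $\mathcal S\setminus\mathcal J$ is no longer than any row in $\mathcal J\setminus\mathcal S$, and $|\mathcal S\setminus\mathcal J|\le(s/k)|\mathcal J\setminus\mathcal S|$. Hence

$$\|\mathrm{HT}_k(V')-V_*\|_F\le(1+\sqrt{s/k})\,\|(V'-V_*)[\mathcal K,:]\|_F.$$

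Splitting into blocks shows that $\|E\|_{(js)}\le j\|E\|_{(2s)}$, and likewise for $F$. The noise therefore contributes $O(k\epsilon/s)$ on the rows in $\mathcal K$, and

$$\operatorname{dist}(\mathrm{HT}_k(V'))\le(1+\sqrt{s/k})\big[(1-c_1)\operatorname{dist}(V)+C\operatorname{dist}(V)^2+Ck\epsilon/s\big].$$

Choose $k/s$ large, and then $\zeta$ small. The distance falls geometrically to at most $C_1\epsilon$, which proves the bound on the angles. Each row of $V_*$ is at least as long as the corresponding row of $U$. If the nonzero rows of $U$ are longer than $2C_1\epsilon$, then $\mathcal S$ is the set of rows of $V$ longer than $C_1\epsilon$. ∎

## 7 From a Formula to a Hypergraph

For a hypergraph with ground set $\mathcal A$ and hyperedges $\mathcal H$, let $e(K)$ be the number of hyperedges contained in $K\subseteq\mathcal A$. We call the elements of $\mathcal A$ atoms.

**Proposition 2** *From a 3-CNF formula $\Phi$ with $n$ clauses, one can construct in time $\exp(n^{o(1)})$ a $q$-uniform hypergraph $(\mathcal A,\mathcal H)$ and numbers $N,M,\gamma$. Here $q=n^{o(1)}$, $|\mathcal A|\ge N=n^{1+o(1)}$ and $\gamma=n^{-o(1)}\le1/4$, and the following hold.*

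*(a) If $\Phi$ is satisfiable, some set $\mathcal A^*$ of $N$ atoms has $e(\mathcal A^*)=M$. A satisfying assignment can be read from $\mathcal A^*$.*

*(b) If $\Phi$ is unsatisfiable and $|K|\le(1+\gamma)N$, then $e(K)\le(1-\gamma)M$.*

*(c) Suppose $\Phi$ has exactly one satisfying assignment. For $K\subseteq\mathcal A$, put $a=|K\setminus\mathcal A^*|$, $b=|\mathcal A^*\setminus K|$ and $e^+(K)=e(K)-e(K\cap\mathcal A^*)$. Then*

$$\frac{e(K\cap\mathcal A^*)}M\le1-\frac bN,\qquad\text{and}\qquad\frac{e^+(K)}M\le\frac aN\ \text{ if }a\le N/2. \tag{4}$$

*Moreover, if $a-b<\gamma(a+b)$, then*

$$\frac{e(K)}M\le1-\gamma\frac{a+b}N\qquad\text{and}\qquad\frac{e^+(K)}M\le2\,\frac{a+b}N. \tag{5}$$

**Parameters.** Set $m=\lceil\sqrt{\log n}\rceil$, $h=\lceil(3n)^{1/m}\rceil$, $d=3h$ and $\sigma=\lceil2\log n\rceil$. Choose a prime $q$ between $48m\sigma d$ and $96m\sigma d$. The space $\mathbb F_q^m$ has $N=q^m=n^{1+o(1)}$ points and $M=mq^{m-1}$ axis-parallel lines.

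All lines below are axis-parallel, and "degree" means the degree in each variable separately. A nonzero polynomial in $k$ variables of degree below $q/4$ is nonzero on at least a $(3/4)^k$ fraction of $\mathbb F_q^k$.

**Polynomial encoding.** The tools here come from [1, 20, 2]. We arrange them so that each assignment has exactly one encoding, as in canonical proof systems [9].

Let $H=\{0,\dots,h-1\}\subset\mathbb F_q$, and identify the $3n$ literal positions of $\Phi$ with points of $H^m$. Let the permutation $\pi_1$ cycle through the positions of each variable, and let $\pi_2$ cycle through the three positions of each clause. Both fix unused points. Let $v(x)\in\{0,1\}$ be the value that makes the literal at $x$ true, with $v=0$ at unused points. Satisfying assignments correspond bijectively to functions $f:H^m\to\mathbb F_q$ such that

$$f^2-f=0,\qquad f\circ\pi_1-f=0,\qquad\prod_{j=0}^2(f\circ\pi_2^j-v\circ\pi_2^j)=0.$$

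Every permutation of $H^m$ is a composition of $2m-1$ permutations that each change a single coordinate. This is the Clos–Beneš decomposition [3], computed by recursive bipartite edge coloring. We can thus replace each composition above by the last of a chain of new unknown functions $f_0=f,f_1,\dots,f_{2m-1}$. They are subject to equations

$$f_j(x)-\sum_{z\in H}v_{j,z}(x)\,f_{j-1}(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_m)=0,$$

where $i$ depends on $j$ and the $v_{j,z}$ are known indicator functions.

Extend all known and unknown functions to polynomials of degree below $h$. Each of the $O(m)$ equations says that a polynomial $\Gamma$ of degree below $d$ vanishes on $H^m$. By successive division, this is equivalent to an identity

$$\Gamma-\sum_{i=1}^m g_i\prod_{z\in H}(x_i-z)\equiv0,$$

where $g_i$ has degree below $d$, and degree below $h$ in $x_1,\dots,x_{i-1}$. These bounds make the $g_i$ unique. We add them to the unknowns.

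Now regard all unknowns as polynomials of degree below $d$. We express each stricter degree bound by an identity $\partial_i^hg\equiv0$. Finally, for each unknown $g$, we add unknowns $g^{(\mathbf j)}$ for $\mathbf j\in\{0,\dots,\sigma-1\}^m$, with $g^{(\mathbf 0)}=g$. We also add the identities $g^{(\mathbf j+\mathbf e_i)}-\partial_ig^{(\mathbf j)}\equiv0$ whenever both indices are in range.

The resulting system has $J=O(m^2\sigma^m)=n^{o(1)}$ unknown polynomials and three properties.

- Its solutions correspond bijectively to the satisfying assignments of $\Phi$.
- The left side of each identity has degree below $3d<q/4$.
- Each identity can be assigned a direction $i$ so that, on any line in direction $i$, its left side depends only on the unknowns restricted to that line. Identities involving $\partial_i$ have direction $i$.

**The hypergraph.** Let $\mathcal A=\mathbb F_q^m\times\mathbb F_q^J$. Consider a line $\ell$ in direction $i$ and a $J$-tuple $\mathbf f$ of polynomials of degree below $d$ on $\ell$. If $\mathbf f$ satisfies the identities of direction $i$ on $\ell$, include the hyperedge $\{(x,\mathbf f(x)):x\in\ell\}$.

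The construction takes time $\exp(n^{o(1)})$. The graph $\mathcal A^*$ of a solution contains exactly one hyperedge on each line, which proves (a). For (b) and (c) we need three lemmas. The first is a standard low-degree test.

**Lemma 1** *Let $T:\mathbb F_q^k\to\mathbb F_q^J$. Call a line bad if $T$ does not have degree below $d$ on it. Suppose that the fractions of bad lines in the $k$ directions sum to at most $\nu\le10^{-k}/q$. Then $T$ differs from some polynomial map of degree below $d$ on at most a $5^k\nu$ fraction of the points.*

**Proof** The case $k=1$ is immediate. For $k>1$, there is a set $Z$ of at least $q/2$ values $z$ such that the slice $x_k=z$ satisfies the hypothesis with $2\nu$. By induction, each such slice is within distance $2\cdot5^{k-1}\nu$ of a polynomial map $P_z$. Let $P$ interpolate $d$ of these maps in the variable $x_k$.

Suppose the line $\{y\}\times\mathbb F_q$ is good and $T(y,z)=P_z(y)$ for all $z\in Z$. Then $P(y,z)=P_z(y)$ for all $z\in Z$. The fraction of $y$ for which this supposition fails is at most $q5^k\nu\le2^{-k}<(3/4)^{k-1}$. So $P(\cdot,z)=P_z$ for all $z\in Z$.

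On a good line in direction $k$ where $T\ne P$, the two differ at more than half of $Z$. Such lines have fraction at most $4\cdot5^{k-1}\nu$. Adding the bad lines gives at most $5^k\nu$. ∎

The second lemma is the argument of Kalev and Ta-Shma [15], in the form we need.

**Lemma 2** *Let $\mathcal F$ be a set of $k$ univariate polynomials of degree below $d$ over a field of characteristic $q$, with $k\sigma d<2^\sigma$. Each $f\in\mathcal F$ has a set $Z_f$ of at most $\sigma d$ points with the following property. If $f\ne g$ and $z\notin Z_f\cup Z_g$, then $f$ and $g$ differ at $z$ in some derivative of order $0,\dots,\sigma-1$.*

**Proof** For a multilinear polynomial $Q(y_0,\dots,y_{\sigma-1})$, write $Q[f]=Q(f,f',\dots,f^{(\sigma-1)})$. This has degree below $\sigma d$. Counting coefficients gives a nonzero $Q_0$ with $Q_0[f]\equiv0$ for all $f\in\mathcal F$.

While $Q_j$ is nonconstant, let $y_{i_j}$ be the last variable that occurs in it. Write $Q_j=y_{i_j}Q_{j+1}+P_j$, where $Q_{j+1}$ and $P_j$ involve only earlier variables. The sequence ends with a nonzero constant. Define the level of $f$ as the least $j$ with $Q_{j+1}[f]\not\equiv0$, and let $Z_f$ be the set of roots of $Q_{j+1}[f]$.

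Suppose $f$ and $g$ have the same derivatives of orders below $\sigma$ at some $z\notin Z_f\cup Z_g$. Let $f$ have level $j$, no larger than the level of $g$. Both polynomials solve

$$y^{(i_j)}Q_{j+1}[y]+P_j[y]=0,$$

and $Q_{j+1}[f](z)=Q_{j+1}[g](z)\ne0$. Repeated differentiation of this equation determines every higher derivative at $z$ from the earlier ones. So all derivatives of $f$ and $g$ agree at $z$. Since $d\le q$, we get $f=g$. ∎

For $K\subseteq\mathcal A$, let $n_K(x)$ be the number of atoms of $K$ over the point $x$. Let $e_\ell(K)$ be the number of hyperedges on the line $\ell$ that are contained in $K$. The third lemma shows that extra atoms are used less efficiently than the atoms of a solution.

**Lemma 3** *If $|K|\le2N$ and $n_K(x)\le1$ for at least a third of the points $x$, then*

$$\frac1M\sum_\ell(e_\ell(K)-1)_+\le\Big(1-\frac1{4m}\Big)\frac1N\sum_x(n_K(x)-1)_+.$$

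**Proof** Take $k\le3N$ hyperedges in $K$ on a line $\ell$ of direction $i$. Each is determined by its components $g^{(\mathbf j)}$ with $j_i=0$, and its atom at $x$ lists the derivatives of these components at $x$ of orders below $\sigma$.

Over a large extension of $\mathbb F_q$, some linear combination of these components separates the $k$ hyperedges. Since $3N\sigma d<n^2\le2^\sigma$, Lemma 2 applies to the resulting polynomials. It gives

$$\sum_{x\in\ell}(k-n_K(x))_+\le k\sigma d. \tag{6}$$

The value $k=3N$ would contradict $|K|\le2N$. So (6) holds with $k=e_\ell(K)$.

Put $g(x)=(n_K(x)-1)_+$. Let $k_i(x)=(e_\ell(K)-1)_+$, where $\ell$ is the line through $x$ in direction $i$. For uniform $x$, (6) and $q\ge48m\sigma d$ give $\mathbb E(k_i-g)_+\le\mathbb Ek_i/(24m)$. Hence

$$\mathbb E|g-k_i|=\mathbb E(g-k_i)+2\mathbb E(k_i-g)_+\le\mathbb Eg-\Big(1-\frac1{12m}\Big)\mathbb Ek_i.$$

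Let $x'$ be an independent uniform point, and move from $x$ to $x'$ one coordinate at a time. The function $k_i$ does not depend on coordinate $i$, and $g$ vanishes on a third of the points. Therefore

$$\tfrac23\,\mathbb Eg\le\mathbb E|g(x)-g(x')|\le2\sum_i\mathbb E|g-k_i|.$$

These two displays give $(1-\frac1{12m})\frac1m\sum_i\mathbb Ek_i\le(1-\frac1{3m})\mathbb Eg$, which implies the lemma. ∎

**Proof of Proposition 2** Put $\zeta=20^{-m}/(100q^2m^2)$ and $\gamma=\zeta/3$.

*Claim. If $|K|\le(1+\zeta)N$ and $e(K)\ge(1-\zeta)M$, then $K$ contains at least $3N/4$ atoms of the graph of a solution.*

Let $\phi=\Pr[n_K(x)=0]$ and $\psi=\mathbb E(n_K(x)-1)_+$, so that $1-\phi+\psi\le1+\zeta$. Let $\chi$ be the fraction of lines with $e_\ell(K)\ge1$. Such lines avoid the points with $n_K=0$, so $\chi\le1-\phi$. At most $(1+\zeta)/2$ of the points have $n_K\ge2$, so Lemma 3 applies and gives

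$$1-\zeta\le\chi+\Big(1-\frac1{4m}\Big)\psi\le1+\zeta-\frac\psi{4m}.$$

Thus $\psi\le8m\zeta$ and $\chi\ge1-9m\zeta$.

Call a line clean if it carries a hyperedge of $K$ and $n_K=1$ at all its points. The fraction of other lines is at most $9m\zeta+q\psi\le17qm\zeta$. Let $T(x)$ be the value of some atom of $K$ over $x$, or $0$ if there is none. Lemma 1, with $\nu=17qm^2\zeta$, gives a polynomial map $P$ within distance $5^m\nu$ of $T$.

In each direction, all but a fraction $\nu+q5^m\nu\le4^{-m}$ of the lines are clean and have $T=P$ throughout. So $P$ satisfies each identity on all but a fraction $4^{-m}<(3/4)^m$ of the points, and hence identically. These lines cover at least $3N/4$ points, which proves the claim.

Part (b) follows at once. For (c), each atom of $\mathcal A^*$ lies in $m$ hyperedges of $\mathcal A^*$, and each hyperedge has $q$ atoms. Deleting $b$ atoms thus destroys at least $bm/q=bM/N$ hyperedges. If $a\le N/2$, Lemma 3 applied to $K\cup\mathcal A^*$ gives

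$$\frac{e^+(K)}M\le\Big(1-\frac1{4m}\Big)\frac aN. \tag{7}$$

This proves (4).

Now suppose $a-b<\gamma(a+b)$. Since $b\le N$, we have $a+b\le3N$ and $|K|\le(1+\zeta)N$. If $e(K)<(1-\zeta)M$, the first part of (5) holds. Otherwise the claim and uniqueness give $a\le N/2$. Then (4) and (7) give

$$N\Big(\frac{e(K)}M-1\Big)\le\Big(1-\frac1{4m}\Big)a-b=\Big(1-\frac1{8m}\Big)(a-b)-\frac{a+b}{8m}\le-\gamma(a+b).$$

The second part of (5) follows from (4) if $a\le N/2$, and from $e^+(K)\le e(K)\le M$ otherwise. ∎

## 8 From a Hypergraph to a Random Graph

Take the hypergraph of Proposition 2 and a positive integer $R$ with $\rho:=R/N\le1/(2q)$. Our graph is a sampled product, in the tradition of [6, 19]. Its potential vertices and their weights are as follows.

- A *left* vertex is a tuple $x\in\mathcal H^R$. Its weight is $\mu(x)=M^{-R}$.
- A *right* vertex is a set $Y\subseteq\mathcal A$. Its weight $\mu(Y)$ is $(1-\rho)^{-N}$ times the probability of obtaining $Y$ when each atom is deleted independently with probability $\rho$.

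Join $x$ and $Y$ when every hyperedge of $x$ is contained in $Y$. For $K\subseteq\mathcal A$, let $\mathcal L(K)$ be the set of left vertices whose hyperedges all lie in $K$, and let $\mathcal R(K)=\{Y:Y\supseteq K\}$. Then

$$\mu(\mathcal L(K))=(e(K)/M)^R,\qquad\mu(\mathcal R(K))=(1-\rho)^{|K|-N}.$$

For $\vartheta>0$, the random graph $\mathcal G(\vartheta)$ contains an independent Poisson number of copies of each potential vertex $v$, with mean $\vartheta\mu(v)$. The expectation of a sum over ordered $k$-tuples of distinct sampled vertices equals the corresponding sum against $(\vartheta\mu)^{\otimes k}$. We use this fact throughout.

Given an integer $L\ge6$, set

$$\beta=\ln\big(|\mathcal A|(1+|\mathcal H|)\big),\quad\alpha=\frac{\rho\gamma}2,\quad t=\Big\lceil\frac\beta\alpha\Big\rceil,\quad D=\Big\lceil t\Big(1+\frac{8\beta}\gamma\Big)\Big\rceil,\quad\vartheta_0=\frac{L^{-t}}{100}.$$

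Note that $\beta=n^{o(1)}$ and $t\le D=n^{o(1)}/\rho$.

**Lemma 4** *Let $\operatorname{df}\ge0$ be a function on potential vertices, and let $K_0\subseteq\mathcal A$. Suppose that*

$$\vartheta\sum_v\mu(v)e^{-\beta\operatorname{df}(v)}\le6\vartheta_0. \tag{8}$$

*Suppose also that for every $K$, one of $\mathcal L(K)$ and $\mathcal R(K)$, denoted by $\mathcal B(K)$, satisfies*

$$\vartheta\sum_{v\in\mathcal B(K)}\mu(v)e^{\gamma\operatorname{df}(v)/8}\le\vartheta_0e^{-\alpha|K\triangle K_0|}. \tag{9}$$

*Then, with probability at least $0.9$, every set of $l\le L$ vertices of $\mathcal G(\vartheta)$ spans at most $Dl$ edges.*

**Proof** By (9), the probability that some $\mathcal B(K)$ contains $t$ sampled vertices is at most

$$\sum_K\big(\vartheta_0e^{-\alpha|K\triangle K_0|}\big)^t=\vartheta_0^t(1+e^{-\alpha t})^{|\mathcal A|}\le e\vartheta_0<0.03.$$

Assume that this does not happen and that the conclusion fails. Then some set of $k\le L$ vertices induces a subgraph of minimum degree at least $D$.

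Order this set at random, and call a vertex a *seed* if it has fewer than $t$ earlier neighbors. Each vertex is a seed with probability at most $t/D\le(\gamma/8)/(\beta+\gamma/8)$. So some order satisfies

$$\prod_{\text{seeds }v}e^{-\beta\operatorname{df}(v)}\prod_{\text{other }v}e^{\gamma\operatorname{df}(v)/8}\ge1. \tag{10}$$

For each vertex $v$ that is not a seed, select $t$ earlier neighbors. Let $K_v$ be the union of their hyperedges if they are left vertices, and their intersection if they are right vertices. One of $\mathcal L(K_v)$ and $\mathcal R(K_v)$ contains these $t$ vertices, and the other contains $v$. The former cannot be $\mathcal B(K_v)$, so $v\in\mathcal B(K_v)$.

We bound the expected number of ordered configurations with these properties. Each position is either a seed or comes with one of at most $L^t$ selections of earlier positions. Weight each configuration by the left side of (10), and sum over the vertices from last to first. The set $K_v$ depends only on earlier vertices. Hence a seed contributes at most $6\vartheta_0$ by (8), and any other position contributes at most $\vartheta_0$ by (9). The total is at most

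$$\sum_{k\ge1}\big(\vartheta_0(6+L^t)\big)^k\le\frac1{49}.\qquad∎$$

**Lemma 5** *Suppose $\Phi$ has exactly one satisfying assignment. Let $s$ be even with $2t\le s\le L$. With probability at least $\exp(-O(st\ln L))$, the graph $\mathcal G(\vartheta_0)$ has a set $\mathcal S$ of vertices such that:*

*(i) $\mathcal S$ induces $K_{s/2,s/2}$, and the intersection of its right vertices is $\mathcal A^*$;*

*(ii) every vertex outside $\mathcal S$ has fewer than $t$ neighbors in $\mathcal S$;*

*(iii) any $l\le L$ vertices outside $\mathcal S$ span at most $Dl$ edges;*

*(iv) there are at most $e^{\beta R}$ vertices outside $\mathcal S$.*

**Proof** Let $\operatorname{df}(x)$ be the number of entries of $x$ that are not contained in $\mathcal A^*$. Let $\operatorname{df}(Y)=|\mathcal A^*\setminus Y|$, and take $K_0=\mathcal A^*$. Condition (8) holds because

$$\sum_x\mu(x)e^{-\beta\operatorname{df}(x)}\le(1+e^{-\beta}|\mathcal H|)^R\le e,\qquad\sum_Y\mu(Y)e^{-\beta\operatorname{df}(Y)}=\Big(1+\frac{\rho e^{-\beta}}{1-\rho}\Big)^N\le e. \tag{11}$$

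To check (9), define $a,b$ as in Proposition 2 and use $e^{\gamma/8}-1\le\gamma/4$. If $a-b\ge\gamma(a+b)$, the sum over $\mathcal R(K)$ is at most

$$(1-\rho)^{a-b}(1+\rho\gamma/4)^b\le e^{-\alpha(a+b)}.$$

Otherwise, by (5), the sum over $\mathcal L(K)$ is at most

$$\Big(\frac{e(K)}M+\frac\gamma4\,\frac{e^+(K)}M\Big)^R\le\Big(1-\frac{\gamma(a+b)}{2N}\Big)^R\le e^{-\alpha(a+b)}.$$

Let $\mathcal S$ be the set of sampled vertices with $\operatorname{df}=0$. These are the vertices in $\mathcal L(\mathcal A^*)$ and $\mathcal R(\mathcal A^*)$, so they induce a complete bipartite graph. Both sets have weight 1. Hence $\mathcal S$ has exactly $s/2$ vertices on each side with probability

$$\big(e^{-\vartheta_0}\vartheta_0^{s/2}/(s/2)!\big)^2\ge\exp(-O(st\ln L)).$$

Condition on this event. The vertices of $\mathcal S$ are then independent, with law $\mu$ restricted to their respective sets. The process outside $\mathcal S$ is independent of them and has an unchanged law. So (iii) fails with probability at most $0.1$, by Lemma 4. The total weight is at most $|\mathcal H|^R+e^{2R}\le e^{\beta R}$, so (iv) fails with probability at most $0.01$. The intersection property in (i) fails with probability at most $|\mathcal A|e^{-\rho s/2}=o(1)$.

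It remains to prove (ii). By (4), a right vertex $Y$ is adjacent to a given left vertex of $\mathcal S$ with probability at most $e^{-\rho\operatorname{df}(Y)}$. Since $\rho t\ge\beta$, (11) bounds the expected number of right vertices violating (ii) by $\vartheta_0s^te<0.03$.

For a left vertex $x$, let $Z(x)$ be the set of its atoms outside $\mathcal A^*$. Then $|Z(x)|\le Rq\le N/2$. By (4), the vertices with $Z(x)=Z$ have total weight at most $(1+|Z|/N)^R\le e^{\rho|Z|}$. Each is adjacent to a given right vertex of $\mathcal S$ with probability $(1-\rho)^{|Z|}$. The expected number of left vertices violating (ii) is therefore at most

$$\vartheta_0s^t\sum_{Z\subseteq\mathcal A}e^{-\rho(t-1)|Z|}=\vartheta_0s^t\big(1+e^{-\rho(t-1)}\big)^{|\mathcal A|}<0.03.$$

So (i)–(iv) hold with conditional probability at least $1/2$. ∎

**Lemma 6** *Suppose $\Phi$ is unsatisfiable and $\vartheta\le\vartheta_0e^{\gamma R/4}$. Then the conclusion of Lemma 4 holds.*

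**Proof** Take $\operatorname{df}\equiv R$ and $K_0=\emptyset$. The left side of (8) is at most $\vartheta e^{-\beta R}(|\mathcal H|^R+e^{2R})\le2\vartheta e^{-R}\le2\vartheta_0$.

Put $N'=(1+\gamma)N$. Choose $\mathcal B(K)=\mathcal L(K)$ if $|K|\le N'$, and $\mathcal B(K)=\mathcal R(K)$ otherwise. Proposition 2(b) in the first case, and $\rho\ge\alpha$ in the second, give

$$\mu(\mathcal B(K))\le\exp\big(-\gamma R-\alpha(|K|-N')_+\big).$$

Since $\vartheta e^{\gamma R/8}\le\vartheta_0e^{3\gamma R/8}$ and $\alpha N'\le5\gamma R/8$, condition (9) follows. ∎

## 9 Proofs of the Lower Bounds

**Choice of parameters.** In Theorem 2, put $\tau=s\epsilon^2$ and $c'=c(1-2\omega)$. In Theorem 3, put $c'=c$. In both cases $\tau\asymp(\log p)^{c'}$ with $0<c'<1$. Let $\xi=\min(\delta c',1-c)/4$. For a formula with $n$ clauses, set

$$\log p=\big\lceil n^{(1+\xi)/(1+c')}\big\rceil,\qquad R=\big\lceil n^{-\xi/2}\log p\big\rceil.$$

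Then $\log p\ge n^{1/2}$, $\tau\ge n^{c'/2}$ and $\tau\log p\asymp n^{1+\xi}$. Consequently,

$$1/\rho,\ t,\ D=\tau\,n^{-\xi/2+o(1)},\qquad\beta R=o(\log p),\qquad p^{\tau^{1-\delta}}\le\exp(O(n^{1-\xi})).$$

In particular, $\rho\le1/(2q)$ and $D+t\le\tau/8$.

We sample the graph by first drawing the number of vertices on each side. We stop if the total exceeds $p$, and otherwise pad with isolated vertices to reach $p$. This takes time $p^{O(1)}$ if we allow a total variation error of $2^{-n}$, which is negligible below.

**Proof of Theorem 2** Suppose that such an algorithm exists. We use it to decide a formula $\Phi_0$ with $n_0$ clauses.

*Isolation.* By [24], adding a random number of equations from a pairwise independent hash family to a satisfiable $\Phi_0$ leaves exactly one solution with probability $\Omega(1/n_0)$. We use affine Toeplitz maps over $\mathbb F_2$. By fast polynomial multiplication, they have circuits of size $n_0(\log n_0)^{O(1)}$. Introducing one variable per gate preserves the number of solutions, and gives a 3-CNF formula $\Phi$ with $n=n_0^{1+o(1)}$ clauses.

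*The instance.* Take $L=s^2$, sample $\mathcal G(\vartheta_0)$, and let $G$ be its padded adjacency matrix. Run the algorithm, for its allotted time, on

$$\widetilde A=I+G/s,\qquad\widetilde B=I.$$

Suppose that $\Phi$ has exactly one solution and that the event of Lemma 5 occurs. Let $G_0$ consist of the edges inside $\mathcal S$. Put $A=I+G_0/s$ and $E=(G-G_0)/s$. The eigenvalues of $A$ are $3/2$, then $1$ with multiplicity $p-2$, and then $1/2$. Its leading eigenvector is $\mathbf u_1=\mathbf 1_{\mathcal S}/\sqrt s$. By Lemma 5(ii) and (iii), for $|\mathcal K|\le s^2$,

$$\|E_{\mathcal K}\|_F^2\le\frac{2(D+t)|\mathcal K|}{s^2}\le\frac{\epsilon^2|\mathcal K|}{4s}.$$

All the promises of Theorem 2 therefore hold. With probability at least $1/2$, the algorithm returns a vector $\hat{\mathbf x}$, which we normalize, with $|\hat{\mathbf x}^{\mathrm T}\mathbf u_1|\ge\epsilon$.

*Decoding.* Let $\mathcal J=\{j:|\hat{\mathbf x}[j]|\ge\epsilon/(2\sqrt s)\}$. Then $|\mathcal J|\le4s/\epsilon^2\le4s^2$. The coordinates outside $\mathcal J$ contribute at most $\epsilon/2$ to $\hat{\mathbf x}^{\mathrm T}\mathbf u_1$. By the Cauchy–Schwarz inequality, $|\mathcal J\cap\mathcal S|\ge s\epsilon^2/4\ge2t$.

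So $\mathcal J$ contains $t$ vertices from one side of $\mathcal S$. By Lemma 5(ii), their common neighborhood is exactly the other side of $\mathcal S$, and a second common neighborhood gives the first side. Intersecting the right vertices of $\mathcal S$ gives $\mathcal A^*$, and hence the assignment. We try all $t$-element subsets of $\mathcal J$, and accept only if we obtain a satisfying assignment of $\Phi_0$.

*Running time.* We have

$$st\ln L\le(\log p)^c\,\tau\,n^{o(1)}=n^{1+\xi+o(1)}(\log p)^{-(1-c)}\le n^{1-\xi+o(1)}.$$

One trial thus takes time $\exp(n^{1-\xi+o(1)})$. It accepts a satisfiable $\Phi_0$ with probability at least $\exp(-n^{1-\xi+o(1)})$, and it never accepts an unsatisfiable one. Independent repetitions decide $\Phi_0$ in time $\exp(n_0^{1-\xi+o(1)})$, contradicting **H**. ∎

**Proof of Theorem 3** For the algorithm, compute $|G|_{9\tau}$. By Proposition 1, it is at most $\sqrt{\tau s}$ in Case (b). In Case (a), it is at least

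$$\frac{s/2}{\sqrt{1+s/(9\tau)}}\ge\sqrt{9\tau s/8}.$$

For the lower bound, start from any formula $\Phi$ with $n$ clauses. Take $L=2s$ and sample $\mathcal G(s)$. It has at most $p$ vertices with probability $1-o(1)$.

If $\Phi$ is satisfiable, each of $\mathcal L(\mathcal A^*)$ and $\mathcal R(\mathcal A^*)$ receives a Poisson number of vertices with mean $s$. So Case (a) holds with probability $1-o(1)$.

If $\Phi$ is unsatisfiable, note that

$$\ln(s/\vartheta_0)=O(t\ln s)\le n^{-\xi/2+o(1)}(\log p)^{1-\delta}=o(\gamma R).$$

Lemma 6 applies, and $D\le\tau/8$. So Case (b) holds with probability at least $0.9-o(1)$.

After a constant number of repetitions to reduce its error, a distinguisher with running time $p^{\tau^{1-\delta}}$ would decide $\Phi$ in time $\exp(O(n^{1-\xi}))$. This contradicts **H**. ∎
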